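# Robust generalization in random features regression: A short proof of the precise asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training fits a model to the worst perturbation of each input. For ReLU random features regression in the proportional regime, Hassani and Javanmard expressed the limiting adversarial risk of this procedure through a minimax problem in five scalar variables. Their proof passes through an auxiliary ridge penalty, two uniform approximations of the loss, a third-order leave-one-out expansion, and a long scalarization.

We give a short proof that uses none of these. A duality argument shows that the unregularized estimator has no large coordinate. After that, it is enough to understand the loss of one sample at finitely many fixed parameters. The risk formula is proved for all parameter values, and also for approximate minimizers. We also determine all solutions of the scalar problem, which corrects one clause of the original statement. The solution is unique up to an explicit training radius. Beyond that radius two of its coordinates are not unique, although the risk is.

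## 1. Introduction

A model that predicts well on clean data may fail when its inputs are slightly perturbed. The standard remedy is adversarial training [12], which minimizes the worst loss over a ball around each training input. Random features models are a natural place to study how this remedy interacts with model size, because their width can vary separately from the input dimension [13].

Hassani and Javanmard [8] computed the exact limit of the adversarial risk in this setting, and deduced that extra parameters can harm robustness. Their proof is long, which suggests a question:

> *How much must one know about the trained model in order to compute its adversarial risk?*

Two general methods give partial answers.

- The leave-one-out method of [9], adapted in [8], follows the minimizer as samples are replaced by Gaussian ones. It needs smoothness and strong convexity, which have to be added to the objective and then removed.
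- The finite-temperature method of [17] does not follow the minimizer. It treats losses that depend on a few linear projections of the features, and it needs a delocalized minimizer. The adversarial loss is not of this form, and it has no penalty to enforce delocalization.

We show that the only prior information needed is that the estimator has bounded norm and vanishing coordinates.

Section 2 gives an overview and Section 3 reviews earlier work. The theorem is stated in Section 4 and discussed in Section 5. Section 6 lays out the proof, and the appendices complete it. There are three main ingredients: (i) a proof that the adversary itself forces delocalization; (ii) a replacement lemma for arbitrary nonnegative loss processes; (iii) an identification of the scalar minimax problem with the Lagrangian of one convex program.

## 2. Results and discussion: An informal overview

**Problem setting.** We observe $n$ independent pairs
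$$y_i=\langle\beta_0,x_i\rangle+\xi_i,\qquad x_i\sim\mathsf N(0,I_d),\quad \xi_i\sim\mathsf N(0,\tau^2),$$
with $\tau\ge0$ and $\xi_i$ independent of $x_i$. The rows $w_j$ of $W\in\mathbb R^{N\times d}$ are i.i.d. uniform on the unit sphere and independent of the data. The model is
$$f_\theta(x)=\sum_{j=1}^N\theta_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(u)=\max(u,0)-\tfrac1{\sqrt{2\pi}}.$$
For a training radius $\varepsilon>0$, robust empirical risk minimization (robust ERM) minimizes
$$L(\theta)=\frac1{2n}\sum_{i=1}^n\ell_i(\theta)^2,\qquad \ell_i(\theta)=\max_{\|\delta\|\le\varepsilon}|y_i-f_\theta(x_i+\delta)|.$$

**Results and discussion.** The main new point is the reason why a minimizer has no large coordinate. Take an optimal mixed strategy of the adversary for the network with neuron $j$ deleted. This strategy is independent of $w_j$, so it barely uses the direction $w_j$, and it stays nearly optimal when the neuron is restored. Thus the adversary loses almost nothing if that direction is forbidden. If $\theta_j$ were large, however, a small step along $\pm w_j$ would raise the loss by a fixed amount.

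On vectors with small coordinates, the loss of one sample is close in law to an explicit function of a Gaussian variable. The replacement lemma turns this pointwise fact into a comparison of minima. In the resulting Gaussian model, we write down a near-minimizer and a dual certificate and verify them directly.

## 3. Related work

The theorem and its formula are due to Hassani and Javanmard [8], who built on the linear case [10]. We know of no other proof. The linearization of the adversary, the concentration of the gradient norm, and the change of variables in the Gaussian model are their ideas. We reprove the weak forms that we need, and use no lemma of [8] or [10].

Gaussian equivalence for random features was proved for ridge regression in [13] and for smooth, strongly convex problems in [9]. Montanari and Saeed [17] combined a free energy with polynomial approximation along an interpolation path. Our Lemma 6.3 is a variant of their argument that uses Lindeberg swaps, so that the loss needs no linear structure. Our central limit argument is Chatterjee's [4]; related limit theorems appear in [7, 9]. The recent work [23] allows non-Gaussian features and nonsmooth penalties, but assumes a smooth loss of bounded slope.

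Deleting a feature to bound its coefficient is a familiar device [8, 9, 15]. In [8] the required curvature comes from a ridge penalty, whereas we obtain it from the adversary.

For the Gaussian model we use the convex Gaussian min-max theorem (CGMT) [19, 20], as [8] does. The use of quadratic growth around an explicit vector follows [14]. Studying the scalar equations through an infinite-dimensional convex program follows [2, 16].

## 4. Main results

**Assumption 1.** As $d\to\infty$, we have $N/d\to\psi_1\in(0,\infty)$, $n/d\to\psi_2\in(0,\infty)$ and $\|\beta_0\|\to1$.

**Definition 4.1** (Adversarial risk). For $\varepsilon_{\rm test}\ge0$ and a fresh sample $(x,y)$,
$$\mathsf{AR}(\theta)=\mathbb E_{x,y}\max_{\|\delta\|\le\varepsilon_{\rm test}}(y-f_\theta(x+\delta))^2.$$

Let $\mu$ be the Marchenko–Pastur law with ratio $\psi_1$. Put $\kappa=1-2/\pi$ and, for $u<0$,
$$S(u)=\int\frac{\mu(ds)}{u-s}=\frac{1-\psi_1-u-\sqrt{(1-\psi_1-u)^2-4\psi_1u}}{-2\psi_1u}.$$
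Define
$$\sigma_0^2=\tau^2+1-\psi_1\big(1+\kappa S(-\kappa)\big),\qquad \omega=\sqrt{\alpha^2+\sigma_0^2},\qquad A=\frac{\gamma(\tau_g+\beta)}{\varepsilon\beta\omega}.$$
If $A\le\sqrt{2/\pi}$, set $\nu=0$. Otherwise let $\nu$ be the positive root of
$$A=\frac{\beta}{\tau_g}\nu+\nu\,\mathrm{erf}\Big(\frac\nu{\sqrt2}\Big)+\sqrt{\frac2\pi}\,e^{-\nu^2/2}.\tag{4.1}$$
The objective of [8] is
$$\mathcal R(\alpha,\tau_g,\beta,\gamma,\tau_q)=\mathcal R_1+\mathcal R_2+\frac{\psi_2\beta\tau_g}2-\frac{\alpha\tau_q}2,$$
where, with $a=\tau_q/\alpha$,
$$\mathcal R_1=\frac{\beta\omega^2}{2(\tau_g+\beta)}+\frac{\beta^2\omega^2}{2\tau_g(\tau_g+\beta)}\Big(\mathrm{erf}\Big(\frac\nu{\sqrt2}\Big)-A\nu\Big),$$
$$\begin{aligned}\mathcal R_2={}&\frac a2(\tau^2+1-\sigma_0^2)\\&-\frac1a\sup_{0\le\lambda<1}\Big[\frac{\lambda\psi_1}2\Big\{a^2+\beta^2+\Big(a^2\big(1-\tfrac{2\lambda}\pi\big)+\tfrac2\pi(1-\lambda)\beta^2\Big)S\big(\tfrac{2\lambda}\pi-1\big)\Big\}-\frac{\lambda\gamma^2}{2(1-\lambda)}\Big].\end{aligned}$$
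At $\tau_g=0$, both $\mathcal R$ and $\beta\nu/\tau_g$ are read as limits. Lemma 6.5 extends $\mathcal R$ to the faces where $\alpha$, $\beta$ or $\tau_q$ vanishes, and no solution lies on those faces. Finally, let $\varepsilon_c>0$ be given by
$$\varepsilon_c^2=\frac{\pi\psi_1}2\int\Big(\frac s{1+\tau^2}+\frac{s+\kappa}{\psi_2}\Big)\frac{\mu(ds)}{s+1}.$$

**Theorem 4.2** (cf. [8, Theorem 4.2]). *Let Assumption 1 hold and let $\varepsilon>0$.*

*(a) The function $\mathcal R$ is convex in $(\alpha,\tau_g)$ and concave in $(\beta,\gamma,\tau_q)$. The problem*
$$\mathcal R_*=\max_{\beta,\gamma,\tau_q\ge0}\ \min_{\alpha,\tau_g\ge0}\ \mathcal R(\alpha,\tau_g,\beta,\gamma,\tau_q)\tag{4.2}$$
*has a solution, and every solution is a saddle point. For $\varepsilon\le\varepsilon_c$ the solution is unique. For $\varepsilon\ge\varepsilon_c$ the solutions are exactly the points satisfying*
$$\begin{gathered}\alpha=\tau_q=\sqrt{1+\tau^2-\sigma_0^2},\qquad \tau_g=0,\qquad \psi_2\beta^2\ge1+\tau^2,\\ \psi_1\int\frac{s+\beta^2(s+\kappa)}{s+1}\,\mu(ds)\le\gamma^2\le\frac2\pi\varepsilon^2(1+\tau^2).\end{gathered}\tag{4.3}$$

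*(b) Let $\hat\theta$ be a minimizer of $L$, or any estimator with $L(\hat\theta)-\min L\to0$ in probability. For every solution of (4.2), marked by stars,*
$$\mathsf{AR}(\hat\theta)\ \xrightarrow{\ \mathbb P\ }\ \Big[1+\Big(\frac{\varepsilon_{\rm test}\beta_*\nu_*}{\varepsilon\tau_{g*}}\Big)^2+2\sqrt{\frac2\pi}\,\frac{\varepsilon_{\rm test}\beta_*\nu_*}{\varepsilon\tau_{g*}}\Big](\alpha_*^2+\sigma_0^2).\tag{4.4}$$
*The probability is over the training data and $W$.*

## 5. Discussion

### 5.1 The uniqueness clause

In [8] all five coordinates are asserted to be unique for every $\varepsilon>0$. By (4.3), this fails for $(\beta_*,\gamma_*)$ when $\varepsilon>\varepsilon_c$. The corresponding lemma in the supplement of [8] concerns only $(\alpha_*,\tau_{g*}/\beta_*)$, and this pair is always unique.

For $\varepsilon\ge\varepsilon_c$ the limit (4.4) equals $1+\tau^2$, the risk of the zero predictor. A finite-sample threshold of this kind is known for linear regression [18].

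### 5.2 A rank-one term

The covariance of the ReLU features and the second-moment matrix of their gradients each contain a multiple of $\mathbf 1\mathbf 1^{\mathsf T}/d$. This term does not vanish in operator norm. We carry it through the proof as one extra coordinate, and it has no effect on the limit.

## 6. Architecture of the proof

**Notation.** Constants $C,c>0$ do not depend on $d$, and "w.h.p." means with probability tending to one. On $\mathbb R^n$ we write $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$ and $\|u\|_n^2=\langle u,u\rangle_n$, so that $L=\frac12\|\ell\|_n^2$. The letters $Z,Z_1,Z_2$ denote independent standard normal variables. Set
$$K=WW^{\mathsf T},\qquad \nabla f_\theta(x)=\sum_j\theta_j\mathbb 1\{\langle w_j,x\rangle>0\}\,w_j.$$
The function $f_\theta$ is $\|W\|\|\theta\|$-Lipschitz. Its increment along any segment is the line integral of $\nabla f_\theta$.

By Lemma E.1, the following event holds w.h.p., where $\odot$ is the entrywise product:
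$$\mathcal E_W=\Big\{\|W\|\le C,\quad \max_{j\ne l}|K_{jl}|\le\frac{\log d}{\sqrt d},\quad \Big\|K\odot K-I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}d\Big\|\le d^{-1/5}\Big\}.$$
Applying one independent Haar rotation to $\beta_0$, all $w_j$ and all $x_i$ changes neither $L$ nor $\mathsf{AR}$. We may therefore take the direction of $\beta_0$ to be uniform and independent of the weights, covariates and noise.

### 6.1 Delocalization of the robust ERM

**Proposition 6.1.** *There are a constant $C_0$ and a deterministic sequence $\eta_d\to0$ such that, w.h.p., $\hat\theta$ lies in*
$$\Theta=\{\theta:\ \|\theta\|\le C_0,\ \|\theta\|_\infty\le\eta_d\}.$$

The proof is in Appendix A. We may enlarge $C_0$, and we take $\eta_d\ge d^{-1/4}$.

### 6.2 The adversarial loss of one sample

Put
$$\Sigma=\tfrac14(K+\kappa I),\quad z_d=\tfrac12\Sigma^{-1/2}W\beta_0,\quad \sigma_d^2=\tau^2+\|\beta_0\|^2-\|z_d\|^2,\quad m(\theta)=\frac{\langle\mathbf 1,\theta\rangle}{\sqrt d}.$$
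Define an affine injective map $v:\mathbb R^N\to\mathbb R^{N+2}$ and a norm $r$ by
$$v(\theta)=\Big(\Sigma^{1/2}\theta-z_d,\ \sigma_d,\ \frac{m(\theta)}{\sqrt{4\pi}}\Big),\qquad r(\theta)^2=\frac14\theta^{\mathsf T}(K+I)\theta+\frac{m(\theta)^2}{2\pi}.$$
Let $G\in\mathbb R^{n\times(N+2)}$ be an independent standard Gaussian matrix with rows $G_i$, and set
$$\ell_i^G(\theta)=|\langle G_i,v(\theta)\rangle|+\varepsilon r(\theta),\qquad L_G(\theta)=\tfrac12\|\ell^G(\theta)\|_n^2.$$

**Proposition 6.2.** *Fix a radius $\varepsilon\ge0$, an integer $k$, and a continuous $\varphi:\mathbb R^k\to\mathbb R$ of polynomial growth. Conditionally on $(W,\beta_0)$,*
$$\mathbb E\varphi\big(\ell_1(\theta_1),\dots,\ell_1(\theta_k)\big)-\mathbb E\varphi\big(\ell^G_1(\theta_1),\dots,\ell^G_1(\theta_k)\big)\to0,$$
*uniformly on $\mathcal E_W$ and over $\theta_1,\dots,\theta_k\in\Theta$.*

The proof is in Appendix B. Taking $\varphi(u)=u^2$ and radius $\varepsilon_{\rm test}$ gives, on $\mathcal E_W$,
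$$\sup_{\theta\in\Theta}\Big|\mathsf{AR}(\theta)-\mathbb E_Z\big(\|v(\theta)\||Z|+\varepsilon_{\rm test}r(\theta)\big)^2\Big|\to0.\tag{6.1}$$

### 6.3 Gaussian equivalence from finite-dimensional laws

**Lemma 6.3** (Replacement). *For each $n$, let $(X_\theta)$ and $(X'_\theta)$ be nonnegative processes indexed by a finite set $\mathcal N$. Assume $\log|\mathcal N|\le Cn$ and $\mathbb EX_\theta^2+\mathbb E(X'_\theta)^2\le C$. Assume also that, for each fixed $k$ and $b>0$,*
$$\max_{\theta_1,\dots,\theta_k\in\mathcal N}\Big|\mathbb Ee^{-b\sum_lX_{\theta_l}}-\mathbb Ee^{-b\sum_lX'_{\theta_l}}\Big|\to0.$$
*Then, for i.i.d. copies of each process,*
$$\min_\theta\frac1n\sum_{i=1}^nX_{i,\theta}-\min_\theta\frac1n\sum_{i=1}^nX'_{i,\theta}\ \xrightarrow{\ \mathbb P\ }\ 0.$$

**Proposition 6.4.** *For every nonempty compact $\mathcal T\subseteq\Theta$ determined by $(W,\beta_0)$, we have $\min_{\mathcal T}L-\min_{\mathcal T}L_G\to0$ in probability.*

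Both are proved in Appendix C.

### 6.4 Analysis of the Gaussian model via a convex program

Let $\mathcal H=L^2(\psi_1\mu;\mathbb R^2)$ and define
$$z(s)=\Big(\sqrt{\tfrac s{s+\kappa}},\,0\Big),\qquad h(s)=(0,1),\qquad J(s)=\frac{s+1}{s+\kappa},\qquad \|\phi\|_J^2=\langle\phi,J\phi\rangle.$$
Then $\|z\|^2=1+\tau^2-\sigma_0^2$. Since $\|z\|^2<\psi_1\mu((0,\infty))\le1$, we have $\sigma_0>0$, even when $\tau=0$.

Write $Y=\sigma_0Z_1+\alpha Z_2$. Consider the following program in $\alpha,\tau_g,t\ge0$, $\phi\in\mathcal H$ and $V\in L^2(Z_1,Z_2)$:
$$\text{minimize}\quad\tfrac12\mathbb E(|V|+t)^2\quad\text{subject to}\quad c_1,c_2,c_3\le0,\tag{P}$$
where
$$c_1=\frac{\mathbb E(V-Y)^2}{2\tau_g}+\frac{\psi_2\tau_g}2-\langle h,\phi\rangle,\qquad c_2=\|\phi\|_J-\frac t\varepsilon,\qquad c_3=\frac{\|\phi-z\|^2}{2\alpha}-\frac\alpha2.$$
We allow $\tau_g=0$ only with $V=Y$, and $\alpha=0$ only with $\phi=z$, reading $0/0$ as $0$. The domain, the objective and the $c_i$ are convex. The Lagrangian is
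$$\Lambda=\tfrac12\mathbb E(|V|+t)^2+\beta c_1+\gamma c_2+\tau_qc_3.$$

**Lemma 6.5.** *For $\alpha,\beta,\tau_q>0$ and $\tau_g,\gamma\ge0$, we have $\mathcal R=\inf_{t,\phi,V}\Lambda$. The unique minimizing $t$ is $\omega\beta\nu/\tau_g$.*

We use this infimum to define $\mathcal R$ on the remaining faces. Convexity–concavity follows at once, and the rest of Theorem 4.2(a) comes from Lagrange duality. Write $\omega_*^2=\alpha_*^2+\sigma_0^2$ and $t_*=\omega_*\beta_*\nu_*/\tau_{g*}$. We will see that neither depends on the solution chosen.

**Proposition 6.6.** *If $C_0$ is large enough, then $\min_\Theta L_G\to\mathcal R_*$ in probability. Moreover, for each $\zeta>0$ there is $c>0$ such that, w.h.p., $L_G\ge\mathcal R_*+c$ on*
$$\mathcal T_\zeta=\big\{\theta\in\Theta:\ \big|\|v(\theta)\|-\omega_*\big|+|\varepsilon r(\theta)-t_*|\ge\zeta\big\}.$$

Lemma 6.5, Theorem 4.2(a) and Proposition 6.6 are proved in Appendix D.

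**Proof of Theorem 4.2(b).** Propositions 6.4 and 6.6 give
$$L(\hat\theta)\le\min_\Theta L+o_{\mathbb P}(1)=\mathcal R_*+o_{\mathbb P}(1).$$
They also give $L\ge\mathcal R_*+c/2$ on $\mathcal T_\zeta$ w.h.p. Together with Proposition 6.1, this shows that $\hat\theta\in\Theta\setminus\mathcal T_\zeta$ w.h.p. As $\zeta$ is arbitrary, $\|v(\hat\theta)\|\to\omega_*$ and $r(\hat\theta)\to t_*/\varepsilon$ in probability. Substituting into (6.1) and using $\mathbb E|Z|=\sqrt{2/\pi}$ yields (4.4). ∎

## Appendix A. Proofs of step 1: Delocalization of the robust ERM

Here constants do not depend on the parameter $\eta>0$, and $o(1)$ refers to $d\to\infty$ with $\eta$ fixed.

### A.1 Two estimates on the gradient

Let
$$\Delta_\theta(x)^2=\sum_j\theta_j^2\,\mathbb 1\{|\langle w_j,x\rangle|\le\eta\}.$$
Neuron $j$ can switch between $x$ and $x+\delta$ only if $|\langle w_j,x\rangle|\le\eta$ or $|\langle w_j,\delta\rangle|>\eta$. By Cauchy–Schwarz, every unit vector $e$ satisfies
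$$|\langle e,\nabla f_\theta(x+\delta)-\nabla f_\theta(x)\rangle|\le\|W\|\Delta_\theta(x)+\sum_{l:\,|\langle w_l,\delta\rangle|>\eta}|\theta_l\langle w_l,e\rangle|.\tag{A.1}$$
The last sum has at most $\|W\|^2\|\delta\|^2/\eta^2$ terms.

We have $\mathbb P(|Z|\le\eta)\le0.8\eta$. By Hoeffding's inequality and a union bound, w.h.p. each $j$ has at most $\eta n$ indices $i$ with $|\langle w_j,x_i\rangle|\le\eta$. Then
$$\frac1n\sum_i\Delta_\theta(x_i)\le\sqrt\eta\,\|\theta\|\qquad\text{for all }\theta.\tag{A.2}$$

Next define the $N\times N$ matrix $T$ by
$$(T\theta)_j=\frac1n\sum_i\mathrm{sign}(\langle w_j,x_i\rangle)\,\langle w_j,\nabla f_\theta(x_i)\rangle.$$
Given $W$, it is an average of i.i.d. matrices of norm at most $\|W\|^2$. By (E.1), its mean has entries $K_{jl}\arcsin(K_{jl})/\pi$. Matrix Bernstein and Lemma E.1 give
$$\Big\|T-\frac12I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{\pi d}\Big\|=o_{\mathbb P}(1).\tag{A.3}$$

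### A.2 Bounding the Euclidean norm

Take $\eta\le\varepsilon$ and a unit vector $e$ along $\nabla f_\theta(x_i)$. For $\|\delta\|\le\eta$ the last sum in (A.1) is empty. Hence, on $\mathcal E_W$,
$$\ell_i(\theta)\ge\tfrac12|f_\theta(x_i+\eta e)-f_\theta(x_i-\eta e)|\ge\eta\|\nabla f_\theta(x_i)\|-C\eta\Delta_\theta(x_i).$$
By (A.3), w.h.p. all $\theta$ satisfy
$$\frac1n\sum_i\|\nabla f_\theta(x_i)\|\ge\frac{\|T\theta\|}{\|W\|}\ge c\|\theta\|.$$
With (A.2), this gives $\|\ell(\theta)\|_n\ge(c\eta-C\eta^{3/2})\|\theta\|$. Fix $\eta$ small enough that the coefficient is positive. Since $\|\ell(\hat\theta)\|_n\le\|y\|_n+o_{\mathbb P}(1)$, we obtain $\|\hat\theta\|\le C_0$ w.h.p.

### A.3 Removing one direction from the adversary

Define $\ell_i^j(\theta)$ like $\ell_i(\theta)$, with the extra constraint $\delta\perp w_j$. We show that
$$\max_j\|\ell(\hat\theta)-\ell^j(\hat\theta)\|_n=o_{\mathbb P}(1).\tag{A.4}$$

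Fix the data, with $\|(x_1,\dots,x_n)\|_{\rm op}\le C\sqrt n$ and $\max_i|\|x_i\|-\sqrt d|\le\log d$. These bounds hold w.h.p. Fix also $j$ and all $w_l$ with $l\ne j$.

Let $B\subset\mathbb R^d$ be the closed ball of radius $\varepsilon$, and give $C(B)^n$ the norm $(\frac1n\sum_i\|F_i\|_\infty^2)^{1/2}$. The number
$$D_j=\min_{\theta:\,\theta_j=0}\|\ell(\theta)\|_n$$
is the distance from the tuple of constants $(y_i)_i$ to the subspace $\{(f_\theta(x_i+\cdot))_i:\theta_j=0\}$. By the Hahn–Banach and Riesz theorems, there are signed measures $\pi_i$ on $B$ such that
$$\frac1n\sum_i|\pi_i|(B)^2\le1,\qquad \frac1n\sum_i\int\big(y_i-f_\theta(x_i+\delta)\big)\,\pi_i(d\delta)=D_j\quad\text{whenever }\theta_j=0.$$
These measures do not depend on $w_j$. Put
$$F_1(w)=\frac1n\sum_i\int\sigma(\langle w,x_i+\delta\rangle)\,\pi_i(d\delta),\qquad F_2(w)=\frac1n\sum_i\int|\langle w,\delta\rangle|\,|\pi_i|(d\delta).$$
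Projecting $\delta$ onto $w_j^\perp$ gives
$$|y_i-f_\theta(x_i+\delta)|\le\ell_i^j(\theta)+\|W\|\|\theta\|\,|\langle w_j,\delta\rangle|.$$
Separating the contribution of neuron $j$, we find for every $\theta\in\mathbb R^N$ that
$$D_j\le\|\ell^j(\theta)\|_n+|\theta_jF_1(w_j)|+\|W\|\|\theta\|F_2(w_j).$$

By Cauchy–Schwarz over $i$, both $F_1$ and $F_2$ are $C$-Lipschitz. For $w$ uniform on the sphere, $\mathbb EF_2(w)\le\varepsilon/\sqrt d$. Also $\mathbb EF_1(w)=o(1)$, because, uniformly in $i$ and $\delta\in B$,
$$\mathbb E\sigma(\langle w,x_i+\delta\rangle)=\|x_i+\delta\|\,\frac{1+o(1)}{\sqrt{2\pi d}}-\frac1{\sqrt{2\pi}}=o(1).$$
By concentration on the sphere, $F_1(w_j)$ and $F_2(w_j)$ are within $d^{-1/4}$ of their means, except with probability $4e^{-c\sqrt d}$. A union bound over $j$ shows that w.h.p.
$$\min_{\theta'}\|\ell(\theta')\|_n\le D_j\le\|\ell^j(\theta)\|_n+o(1)\|\theta\|\qquad\text{for all }j\text{ and }\theta.$$
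At $\theta=\hat\theta$ this reads $\|\ell\|_n\le\|\ell^j\|_n+o_{\mathbb P}(1)$, uniformly in $j$. Since $0\le\ell_i^j\le\ell_i$, we have $\|\ell-\ell^j\|_n^2\le\|\ell\|_n^2-\|\ell^j\|_n^2$, and (A.4) follows.

### A.4 Bounding the coordinates

Work on $\mathcal E_W$, with $\|\theta\|\le C_0$ and $\eta\le\varepsilon$. Let $\delta\perp w_j$ attain $\ell_i^j(\theta)$, and put $\delta'=(1-\eta^2/\varepsilon^2)^{1/2}\delta$. Then $\|\delta-\delta'\|\le\eta^2/\varepsilon$, and $\delta'+sw_j\in B$ for $|s|\le\eta$.

Apply (A.1) to these perturbations with $e=w_j$. The index $l=j$ is absent from the last sum, so that sum is at most $C\eta^{-2}d^{-1/2}\log d=o(1)$. Integrating in $s$, and choosing the better of $s=\pm\eta$, gives
$$\ell_i(\theta)\ge\ell_i^j(\theta)+\eta|\langle w_j,\nabla f_\theta(x_i)\rangle|-C\eta\Delta_\theta(x_i)-C\eta^2-o(1).$$
Average over $i$ at $\theta=\hat\theta$. By (A.2) and (A.4),
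$$\|T\hat\theta\|_\infty\le C\sqrt\eta+o_{\mathbb P}(1).$$
By (A.3), $\|T\hat\theta-\hat\theta/2\|_\infty=o_{\mathbb P}(1)$. Since $\eta$ is arbitrary, $\|\hat\theta\|_\infty\to0$ in probability. This proves Proposition 6.1. ∎

## Appendix B. Proofs of step 2: The adversarial loss of one sample

Fix a sequence of $(W,\beta_0)$ satisfying $\mathcal E_W$. Let $\|\theta\|=O(1)$ and $\|\theta\|_\infty\to0$. Let $F(x)=\langle b,x\rangle+f_\theta(x)$ with $\|b\|=O(1)$, so that $\mathbb EF=0$.

*Gradient overlaps concentrate.* For independent standard Gaussian vectors $x,x'$ and $s\in[0,1]$, put
$$Q_s=\big\langle\nabla F(x),\nabla F\big(sx+\sqrt{1-s^2}\,x'\big)\big\rangle.$$
In both gradients, replace the step function $\mathbb 1\{u>0\}$ by $\min(1,u_+/\eta)$. Each gradient stays bounded and changes by at most $\|W\|\Delta_\theta$, where $\mathbb E\Delta_\theta^2\le C\eta$. The modified overlap is $C\|\theta\|_\infty/\eta$-Lipschitz in $(x,x')$. Thus
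$$\mathrm{Var}\,Q_s\le C\eta+C\|\theta\|_\infty^2/\eta^2$$
for every $\eta>0$, and so
$$\sup_s\mathrm{Var}\,Q_s\to0.\tag{B.1}$$

*Residuals are jointly Gaussian in the limit.* The covariance identity (E.2) gives $\mathrm{Var}\,F=\int_0^1\mathbb EQ_s\,ds$. For $\chi(u)=\mathbb Ee^{iuF}$, it also gives
$$\chi'(u)=-u\int_0^1\mathbb E[e^{iuF}Q_s]\,ds=-u\,\mathrm{Var}(F)\,\chi(u)+o(1)|u|.$$
Hence $\chi(u)-e^{-u^2\mathrm{Var}(F)/2}\to0$ for each $u$. Any fixed linear combination of residuals $e_\theta=y-f_\theta(x)$, with $\theta\in\Theta$, is such an $F$ plus independent Gaussian noise.

To find the covariances, use (E.1) and Lemma E.1:
$$\mathbb E\,\sigma(Wx)\sigma(Wx)^{\mathsf T}=\Sigma+\frac{\mathbf 1\mathbf 1^{\mathsf T}}{4\pi d}+o(1)$$
in operator norm. Also $\mathbb E[y\,\sigma(Wx)]=W\beta_0/2$. Therefore
$$\mathbb E[e_\theta e_{\theta'}]=\langle v(\theta),v(\theta')\rangle+o(1).$$

*The adversary adds a constant.* By (A.1), for every $\eta>0$,
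$$\sup_{\|\delta\|\le\varepsilon}|f_\theta(x+\delta)-f_\theta(x)-\langle\nabla f_\theta(x),\delta\rangle|\le C\Delta_\theta(x)+C\|\theta\|_\infty/\eta^2.$$
So the left side tends to zero in $L^2$. The same kernel formulas give $\mathbb E\|\nabla f_\theta\|^2=r(\theta)^2+o(1)$. By (B.1) with $s=1$ and $b=0$, it follows that $\|\nabla f_\theta(x)\|-r(\theta)\to0$ in $L^2$. Maximizing the linearized residual over the ball, we get
$$\max_{\|\delta\|\le\varepsilon}|y-f_\theta(x+\delta)|=|e_\theta|+\varepsilon r(\theta)+o_{L^2}(1).$$

*Conclusion.* Take any sequences $\theta_1,\dots,\theta_k\in\Theta$. Every subsequence has a further one along which all $\langle v(\theta_l),v(\theta_{l'})\rangle$ and $r(\theta_l)$ converge. Along it, by the Cramér–Wold device, the two vectors in Proposition 6.2 have the same limit law. Their moments of each order are bounded, since $e_\theta$ is sub-Gaussian and the adversary changes it by at most $C$. So the expectations of $\varphi$ have the same limit. The sequences were arbitrary, which gives the uniformity. ∎

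## Appendix C. Proofs of step 3: Gaussian equivalence

### C.1 Proof of Lemma 6.3

Fix $b>0$. Take $n$ independent processes $X_i$, each with either of the two laws, and let
$$\Phi=-\frac1{bn}\log\sum_{\theta\in\mathcal N}\exp\Big(-b\sum_iX_{i,\theta}\Big).$$
This is within $C/b$ of $\min_\theta\frac1n\sum_iX_{i,\theta}$. Let $\Phi_{-i}$ be the same expression with the $i$th process omitted. Then
$$\Phi-\Phi_{-i}=-\frac{\log Q}{bn},\qquad Q=\sum_\theta p_\theta e^{-bX_{i,\theta}}\in(0,1],$$
where the probability vector $p$ is independent of $X_i$.

By Jensen's inequality, $0\le-\log Q\le b\sum_\theta p_\theta X_{i,\theta}$. Hence $\mathbb E[\log^2Q\mid p]\le Cb^2$, and the Efron–Stein inequality gives $\mathrm{Var}\,\Phi\le C/n$.

Now fix $p$, and let $Q,Q'$ correspond to the two laws of the $i$th process. Expanding the power and using the hypothesis gives
$$\mathbb EQ^k-\mathbb E(Q')^k\to0$$
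for every $k$, uniformly in $p$. For $D>0$, the function $\min(-\log q,D)$ is continuous on $[0,1]$, so it is a uniform limit of polynomials. Truncating at $D$ changes $\mathbb E[-\log Q]$ by at most $Cb^2/D$. Therefore
$$\sup_p|\mathbb E\log Q-\mathbb E\log Q'|\to0.$$

Changing the law of one process thus changes $\mathbb E\Phi$ by $o(1/n)$, uniformly in $i$. Changing all $n$ changes it by $o(1)$. Combine this with the variance bound, and then let $b\to\infty$. ∎

### C.2 Proof of Proposition 6.4

Condition on $(W,\beta_0)$ in $\mathcal E_W$. The vectors $\sigma(Wx_i)$ are independent and centered, and they are sub-Gaussian by Gaussian concentration. So, w.h.p., the feature matrix, $G$ and $y$ all have norm at most $C\sqrt n$. Note that
$$|\ell_i(\theta)-\ell_i(\theta')|\le|f_{\theta-\theta'}(x_i)|+\varepsilon\|W\|\|\theta-\theta'\|.$$
It follows that $L$, like $L_G$, is $C$-Lipschitz on $\Theta$ w.h.p.

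Let $\mathcal N\subseteq\mathcal T$ be a $\zeta$-net with at most $(1+2C_0/\zeta)^N$ points. Restricting to $\mathcal N$ changes both minima by at most $C\zeta$. By Proposition 6.2, Lemma 6.3 applies to $X_\theta=\ell_1(\theta)^2/2$ and $X'_\theta=\ell_1^G(\theta)^2/2$. Let $\zeta\to0$. ∎

## Appendix D. Proofs of step 4: Analysis of the Gaussian model

### D.1 Proof of Lemma 6.5

*Minimizing over $V$.* Put $\rho=\tau_g/\beta$. Pointwise minimization of $\frac12(|V|+t)^2+(V-Y)^2/(2\rho)$ gives $V=Y-\rho U$, where
$$U=\mathrm{sign}(Y)\min\Big\{\frac{|Y|}\rho,\frac{|Y|+t}{1+\rho}\Big\},\qquad \Gamma:=|V|+t=\max\Big\{t,\frac{|Y|+t}{1+\rho}\Big\}.\tag{D.1}$$
This includes $\rho=0$, with $|Y|/0=\infty$. Note that $|U|\le\Gamma$ and $UV=\Gamma|V|$.

The pointwise minimum equals $Y^2/(2\rho)+t^2/2$ if $|Y|\le\rho t$, and $(|Y|+t)^2/(2+2\rho)$ otherwise. Call its expectation $M(\omega,t,\rho)$. By dominated convergence, $M$ is $C^1$ on $\{\omega>0,\ t\ge0,\ \rho\ge0\}$, with
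$$\partial_\omega M=\frac{\mathbb E[YU]}\omega,\qquad\partial_tM=\mathbb E\Gamma,\qquad\partial_\rho M=-\frac12\mathbb EU^2.\tag{D.2}$$

*Minimizing over $t$.* For $\rho>0$, write $t=\omega\nu/\rho$. Then
$$\mathbb E\Gamma-\frac\gamma\varepsilon=\frac\omega{1+\rho}\Big(\frac\nu\rho+\mathbb E\max(|Z|,\nu)-A\Big).$$
This is strictly increasing in $\nu$, and it vanishes exactly when (4.1) holds. So $M-\gamma t/\varepsilon$ is minimized over $t\ge0$ at the $\nu$ of Section 4.

The function $M$ is homogeneous of degree two in $(\omega,t)$, so $2M=\mathbb E[YU]+t\,\mathbb E\Gamma$. The minimum is therefore $\frac12\mathbb E[YU]-\gamma t/(2\varepsilon)$. Gaussian integration by parts and the definition of $A$ give
$$\mathbb E[YU]=\frac{\omega^2}{1+\rho}+\frac{\omega^2\,\mathrm{erf}(\nu/\sqrt2)}{\rho(1+\rho)},\qquad \frac{\gamma t}\varepsilon=\frac{\omega^2A\nu}{\rho(1+\rho)}.$$
Thus the minimum is $\mathcal R_1$. Since $M$ is continuous, strictly convex in $t$ and at least $t^2/2$, both the minimum and the minimizer are continuous at $\rho=0$.

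*Minimizing over $\phi$.* We must minimize $\frac a2\|\phi-z\|^2-\beta\langle h,\phi\rangle+\gamma\|\phi\|_J$. Use
$$\gamma\|\phi\|_J=\inf_{0<\lambda<1}\Big\{\frac{a(1-\lambda)}{2\lambda}\|\phi\|_J^2+\frac{\lambda\gamma^2}{2a(1-\lambda)}\Big\}$$
and minimize the resulting quadratic pointwise in $s$. The value is
$$\frac a2\|z\|^2-\frac1a\sup_\lambda\Big[\frac{\lambda\psi_1}2\int\frac{a^2s+\beta^2(s+\kappa)}{s+1-2\lambda/\pi}\,\mu(ds)-\frac{\lambda\gamma^2}{2(1-\lambda)}\Big].$$
The numerator in the integral equals
$$(a^2+\beta^2)\big(s+1-\tfrac{2\lambda}\pi\big)-a^2\big(1-\tfrac{2\lambda}\pi\big)-\tfrac2\pi(1-\lambda)\beta^2,$$
so this value is $\mathcal R_2$. The remaining terms of $\Lambda$ are $\psi_2\beta\tau_g/2-\alpha\tau_q/2$. ∎

### D.2 Proof of Theorem 4.2(a)

*Existence.* The point with $\phi=h$, $\tau_g=0$, $V=Y$ and large $\alpha,t$ is strictly feasible for (P). The feasible set is closed and convex. A bound on the objective bounds $t$ and $V$, then $\phi$ through $c_2$, and then $\tau_g$ and $\alpha$ through $c_1$. By weak compactness, (P) has a minimizer $(\alpha,\tau_g,t,\phi,V)$, which we fix. It satisfies $c_2=0$, since otherwise $t$ could be lowered.

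By Lagrange duality and Lemma 6.5, the value of (P) is $\mathcal R_*$, and the maximum in (4.2) is attained. Let $(\beta,\gamma,\tau_q)$ be any maximizer. Our minimizer of (P) minimizes $\Lambda$, and $\beta c_1=\tau_qc_3=0$. Feasibility gives $\mathcal R(\alpha,\tau_g,\cdot)\le\mathcal R_*$, so $(\alpha,\tau_g,\beta,\gamma,\tau_q)$ is a saddle point.

*Positivity.* If $\mathcal R_*=0$, then $V$, $t$ and $\phi$ vanish. The constraint $c_1\le0$ then forces $Y=0$, contradicting $\sigma_0>0$. So $\mathcal R_*>0$.

If $\beta=0$, then $\Lambda$ vanishes at $(\|z\|,1,0,0,0)$, contradicting $\mathcal R_*>0$. So $\beta>0$, $c_1=0$, and (D.1) holds.

If $\alpha=0$, then $\phi=z$ and $\langle h,\phi\rangle=0$, so $\tau_g=0$, $V=Y$ and $t>0$. Consider the feasible points $(\eta\|z\|,0,(1-\eta)t,(1-\eta)z,Y)$. Along them $t$ decreases to first order in $\eta$, while $\omega$ grows only to second order. This contradicts optimality, so $\alpha>0$.

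*First-order conditions.* By (D.2), stationarity in $\alpha$ reads
$$\frac{\alpha\,\mathbb E[YU]}{\omega^2}=\frac{\tau_q}2\Big(1+\frac{\|\phi-z\|^2}{\alpha^2}\Big).$$
The left side is positive, so $\tau_q>0$ and $c_3=0$. With $a=\tau_q/\alpha$, the conditions in $\alpha$, $\tau_g$, $t$ and $\phi$ become:

1. $a\omega^2=\mathbb E[YU]$.
2. $\psi_2\beta^2\ge\mathbb EU^2$, with equality if $\tau_g>0$.
3. $\gamma\le\varepsilon\,\mathbb E\Gamma$, with equality if $t>0$.
4. The vector $q=\beta h-a(\phi-z)$ satisfies $\|q\|_{1/J}\le\gamma$ and $\langle q,\phi\rangle=\gamma\|\phi\|_J$.

Conversely, by convexity, conditions 1–4 together with $V=Y-\rho U$ and $c_1=c_2=c_3=0$ certify a minimizer of (P) and a maximizer in (4.2).

From $c_1=0$ and conditions 2 and 4 we get
$$\langle h,\phi\rangle=\psi_2\tau_g,\qquad \phi=p\cdot(az+\beta h).\tag{D.3}$$
Here $p=(a+\gamma J/\|\phi\|_J)^{-1}$ if $\phi\ne0$, and $p=0$ otherwise.

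*Uniqueness of $(\alpha,\tau_g,t)$.* Fix the multipliers. Two minimizers of $\Lambda$ must have the same $\Gamma=|V|+t$. Otherwise, strict convexity of the square would make their midpoint better.

By (D.1), $\Gamma$ is a continuous function of $(Z_1,Z_2)$. Its value at the origin is $t$. Its slopes at infinity along the two axes are $\sigma_0/(1+\rho)$ and $\alpha/(1+\rho)$. So $\Gamma$ determines $(\alpha,\tau_g,t)$.

Since $\beta,\tau_q>0$, the infimum over $(t,\phi,V)$ is attained for each $(\alpha,\tau_g)$. Hence every solution of (4.2) has the $(\alpha,\tau_g)$ of our fixed minimizer, and $t_*=t$.

*The multipliers when $t>0$.* Here $\phi\ne0$, so $\psi_2\tau_g=\beta\langle h,ph\rangle>0$. Condition 2 becomes
$$\mathbb E\min\Big\{|Y|,\frac\rho{1+\rho}(|Y|+t)\Big\}^2=\psi_2\tau_g^2.$$
The left side is strictly increasing in $\rho$. This determines $\rho$, and hence $\beta$. Conditions 3 and 1 then determine $\gamma$ and $\tau_q$.

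*The multipliers when $t=0$.* Here $\phi=0$, $\tau_g=0$, $\alpha=\|z\|$, $\omega^2=1+\tau^2$, $U=Y$ and $\Gamma=|Y|$. Conditions 1–4 are then exactly (4.3). That system is solvable if and only if $\varepsilon\ge\varepsilon_c$, and it has a single solution at $\varepsilon=\varepsilon_c$. By the converse above, $t=0$ holds precisely when $\varepsilon\ge\varepsilon_c$. ∎

When $t=0$, we may take the smallest $\beta$ and the largest $\gamma$ in (4.3). So in all cases some solution satisfies conditions 2 and 3 with equality. We use that solution below and omit the stars.

### D.3 Proof of Proposition 6.6

*The auxiliary problem.* For $t'\ge0$,
$$\tfrac12(|x|+t')^2=\max_u\{ux+\Psi(u,t')\},\qquad \Psi(u,t')=\max_{b\ge|u|}\big(bt'-\tfrac12b^2\big).\tag{D.4}$$
The function $\Psi$ is concave in $u$, and convex and nondecreasing in $t'$. The first maximum is attained at $u=(|x|+t')\,\mathrm{sign}(x)$. Thus, for a large constant $C_1$, w.h.p. all $\theta\in\Theta$ satisfy
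$$L_G(\theta)=\max_{\|u\|_n\le C_1}\Big\{\langle u,Gv(\theta)\rangle_n+\frac1n\sum_i\Psi(u_i,\varepsilon r(\theta))\Big\}.$$
Apply the CGMT conditionally on $(W,\beta_0)$, with $v(\theta)$ as the minimizing variable. The set $\Theta$ is convex, and on $\mathcal T_\zeta$ only a lower bound is needed. It therefore suffices to prove the proposition with $L_G$ replaced by
$$\mathcal A(\theta)=\max_{\|u\|_n\le C_1}\Big\{\|v(\theta)\|\langle g,u\rangle_n-\|u\|_n\frac{\langle g',v(\theta)\rangle}{\sqrt n}+\frac1n\sum_i\Psi(u_i,\varepsilon r(\theta))\Big\},$$
where $g\in\mathbb R^n$ and $g'\in\mathbb R^{N+2}$ are independent standard Gaussian vectors.

Let $h_d$ consist of the first $N$ coordinates of $g'/\sqrt d$. Uniformly on $\Theta$,
$$\frac{\langle g',v(\theta)\rangle}{\sqrt n}=\frac{\langle h_d,\Sigma^{1/2}\theta\rangle}{\sqrt{\psi_2}}+o_{\mathbb P}(1).$$

*A candidate minimizer.* For continuous $\chi$ on $[0,\infty)$, in probability,
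$$\langle z_d,\chi(K)z_d\rangle\to\langle z,\chi z\rangle,\qquad\langle h_d,\chi(K)h_d\rangle\to\langle h,\chi h\rangle,\qquad\langle z_d,\chi(K)h_d\rangle\to0.\tag{D.5}$$
Indeed, given $W$ in $\mathcal E_W$, these forms in $(\beta_0,h_d)$ have variance $O(1/d)$. Their means are
$$\frac{\|\beta_0\|^2}d\mathrm{tr}\big[\chi(K)K(K+\kappa I)^{-1}\big],\qquad \frac1d\mathrm{tr}\,\chi(K),\qquad 0,$$
and the Marchenko–Pastur theorem applies. In particular $\sigma_d\to\sigma_0$.

Following (D.3), define
$$\phi_d=p(K)(az_d+\beta h_d),\qquad q_d=\beta h_d-a(\phi_d-z_d),\qquad\theta_d=\Sigma^{-1/2}\phi_d,\qquad v_d=v(\theta_d).$$
Given $W$, the vector $\theta_d$ is the image of $(\beta_0,h_d)$ under a linear map of bounded norm. Its coordinates and $m(\theta_d)$ are therefore sub-Gaussian with variance proxy $C/d$. So $m(\theta_d)\to0$, and $\theta_d\in\Theta$ w.h.p. if $C_0$ is large. By (D.5), in probability,
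$$\begin{gathered}\|v_d\|\to\omega,\qquad \varepsilon r(\theta_d)\to t,\qquad\langle h_d,\phi_d\rangle\to\psi_2\tau_g,\\ \langle q_d,\phi_d\rangle\to\gamma t/\varepsilon,\qquad\|J(K)^{-1/2}q_d\|\to\|q\|_{1/J}\le\gamma.\end{gathered}\tag{D.6}$$
Let $U_i,V_i,\Gamma_i$ be the values given by (D.1) at $Y=\omega g_i$. The law of large numbers applies to their averages.

*Upper bound.* Since $\omega g_i=V_i+\rho U_i$,
$$\omega\langle g,u\rangle_n\le\langle(V_i),u\rangle_n+\rho\|(U_i)\|_n\|u\|_n.$$
Both $\rho\|(U_i)\|_n$ and $\langle g',v_d\rangle/\sqrt n$ tend to $\sqrt{\psi_2}\,\tau_g$. So the terms in $\|u\|_n$ cancel in the limit, and (D.4) gives
$$\mathcal A(\theta_d)\le\frac1{2n}\sum_i\big(|V_i|+\varepsilon r(\theta_d)\big)^2+o_{\mathbb P}(1)=\mathcal R_*+o_{\mathbb P}(1).$$

*Lower bound.* All errors below are uniform over $\theta\in\Theta$, and $v=v(\theta)$. Choose $u_i=U_i$, which is admissible w.h.p. for large $C_1$, and take $b=\Gamma_i$ in (D.4). Conditions 1–3 and $\mathbb E\Gamma^2=2\mathcal R_*$ give
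$$\mathcal A(\theta)\ge a\omega\|v\|-\beta\langle h_d,\Sigma^{1/2}\theta\rangle+\gamma r(\theta)-\mathcal R_*-o_{\mathbb P}(1).$$
Since $r(\theta)\ge\|J(K)^{1/2}\Sigma^{1/2}\theta\|$, (D.6) implies
$$\gamma r(\theta)\ge\langle q_d,\Sigma^{1/2}\theta\rangle-o_{\mathbb P}(1).$$
Splitting $\Sigma^{1/2}\theta$ into $\phi_d$ and the remainder, we also have
$$\langle q_d-\beta h_d,\Sigma^{1/2}\theta\rangle=\frac{\gamma t}\varepsilon-\psi_2\beta\tau_g-a\langle v_d,v-v_d\rangle+o_{\mathbb P}(1).$$
The constants combine as
$$a\omega^2-\psi_2\beta\tau_g+\frac{\gamma t}\varepsilon=\mathbb E[YU-\rho U^2+t\Gamma]=\mathbb E[UV+t\Gamma]=\mathbb E\Gamma^2=2\mathcal R_*.$$
Consequently,
$$\mathcal A(\theta)\ge\mathcal R_*+a\big(\|v\|\|v_d\|-\langle v,v_d\rangle\big)-o_{\mathbb P}(1).$$

The bounded vectors $v$ and $v_d$ share the coordinate $\sigma_d$. By Lagrange's identity,
$$\|v\|^2\|v_d\|^2-\langle v,v_d\rangle^2\ge\sigma_d^2\|v-v_d\|^2\ge\frac{\kappa\sigma_d^2}4\|\theta-\theta_d\|^2.$$
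Hence
$$\mathcal A(\theta)\ge\mathcal R_*+c\|\theta-\theta_d\|^2-o_{\mathbb P}(1).$$
With the upper bound, this gives $\min_\Theta\mathcal A\to\mathcal R_*$. Finally, $v$ and $r$ are $C$-Lipschitz. By (D.6), w.h.p. every $\theta\in\mathcal T_\zeta$ has $\|\theta-\theta_d\|\ge c\zeta$, which proves the second claim. ∎

## Appendix E. Some useful lemmas

The expansion below is of the type established in [6]. We include a direct proof.

**Lemma E.1.** *The event $\mathcal E_W$ holds w.h.p. Let $F:[-1,1]\to\mathbb R$ satisfy $F(u)=b_1u+b_2u^2+O(u^4)$ near zero. Then, on $\mathcal E_W$ and in operator norm,*
$$\big(F(K_{jl})\big)_{j,l}=b_1K+(F(1)-b_1)I+b_2\frac{\mathbf 1\mathbf 1^{\mathsf T}}d+o(1).$$

**Proof.** The first two bounds in $\mathcal E_W$ follow from facts 1 and 2 below. For the third, let $H_{jl}=K_{jl}^2-1/d$ for $j\ne l$, and $H_{jj}=0$.

Take $j\ne l$ and condition on $w_j,w_l$. Then $(H^2)_{jl}$ is a sum of $N-2$ i.i.d. terms with second moment $O(d^{-4})$ and mean
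$$\frac{1+2K_{jl}^2}{d(d+2)}-\frac1{d^2}=\frac{2H_{jl}}{d(d+2)}.$$
So $\mathbb E[(H^2)_{jl}^2]=O(d^{-3})$. Also $\mathbb E[(H^2)_{jj}^2]=O(d^{-2})$. Thus $\mathbb E\|H\|^4\le\mathbb E\,\mathrm{tr}H^4=O(1/d)$, and Markov's inequality gives the third bound.

For the expansion, the off-diagonal remainders form a matrix of norm $O(N\log^4(d)/d^2)=o(1)$. ∎

We have also used the following standard results.

1. **Concentration** [3, 21]. Let $F$ be 1-Lipschitz. For standard Gaussian $x$, we have $\mathrm{Var}\,F(x)\le1$ and $\mathbb P(|F-\mathbb EF|>u)\le2e^{-u^2/2}$. For a uniform point on the unit sphere of $\mathbb R^d$, the tail bound is $2e^{-cdu^2}$.

2. **Matrix norms** [20, 21]. An $n\times N$ matrix with independent centered rows of bounded sub-Gaussian norm has operator norm at most $C(\sqrt n+\sqrt N)$ w.h.p. For $N=O(n)$, an average of $n$ i.i.d. $N\times N$ matrices of bounded norm is within $O_{\mathbb P}(\sqrt{\log(N)/n})$ of its mean (matrix Bernstein).

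3. **Marchenko–Pastur** [1]. The empirical spectral law of $K$ converges weakly to $\mu$ in probability.

4. **Efron–Stein** [3]. If $\Phi$ is a function of independent variables and $\Phi_{-i}$ does not involve the $i$th, then $\mathrm{Var}\,\Phi\le\sum_i\mathbb E(\Phi-\Phi_{-i})^2$.

5. **Arc-cosine kernels** [5]. For jointly Gaussian standard variables $g,g'$ with correlation $u$,
$$\mathbb P(g>0,g'>0)=\frac14+\frac{\arcsin u}{2\pi},\qquad\mathbb E\sigma(g)\sigma(g')=\frac u4+\frac{\sqrt{1-u^2}+u\arcsin u-1}{2\pi}.\tag{E.1}$$

6. **Gaussian covariance identity** (see [4]). For Lipschitz $F,H$ and independent standard Gaussian vectors $x,x'$,
$$\mathrm{Cov}(H(x),F(x))=\int_0^1\mathbb E\big\langle\nabla H(x),\nabla F\big(sx+\sqrt{1-s^2}\,x'\big)\big\rangle\,ds.\tag{E.2}$$

7. **Lagrange duality** [11, §8.6]. Suppose a convex program with finitely many inequality constraints has a finite value and a strictly feasible point. Then its dual has the same value and attains it. Each primal minimizer minimizes the Lagrangian at each dual maximizer, with complementary slackness.

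8. **CGMT** [19, 20]. Let $G,g,g'$ have independent standard normal entries. Let $\psi$ be continuous on a product $\mathcal V\times\mathcal U$ of compact sets, and put
$$\Phi=\min_{v\in\mathcal V}\max_{u\in\mathcal U}\{u^{\mathsf T}Gv+\psi(v,u)\},\qquad\Phi'=\min_{v\in\mathcal V}\max_{u\in\mathcal U}\{\|v\|\langle g,u\rangle-\|u\|\langle g',v\rangle+\psi(v,u)\}.$$
Then $\mathbb P(\Phi<b)\le2\mathbb P(\Phi'\le b)$ for all real $b$. If both sets are convex and $\psi$ is convex–concave, then also $\mathbb P(\Phi>b)\le2\mathbb P(\Phi'\ge b)$.
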